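\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\xh}{\hat{\mathbf{x}}_n^*}
\newcommand{\Mt}{\tilde{M}}
\newcommand{\yB}{y_{\mathcal{B}}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\newtheorem{assumption}{ASSUMPTION}
\newtheorem{lemma}{LEMMA}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{theorem}{THEOREM}

\title{Proving the Variance Dichotomy in Continuous Simulation Optimization: A Partition-Free Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
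This paper gives a short proof of the minimax lower bounds of Du and Hong for continuous simulation optimization (CSO). Each bound is the larger of two terms, only one of which involves the noise variance. The original proof uses two grids, a hierarchy of nested cubes, and an induction on expected hitting times. We need none of these. All the polynomial terms follow from one inequality, in which the variance drops out when an integer part becomes zero. The exponential term follows by rounding the distance to the optimal solution and shrinking an interval once per observation. The proof is self-contained, covers randomized algorithms, and allows the ratio of the two shape constants to be any number greater than one.
\end{abstract}

\section{Introduction}\label{sec:intro}

In continuous simulation optimization (CSO), an algorithm spends a budget of $n$ noisy evaluations on an unknown function of $d$ variables and then recommends a solution. How good the recommendation can be depends on the shape of the function and on the noise variance $\sigma^2$. Exact evaluations permit a faster asymptotic rate than any positive variance does. At a moderate budget, however, a problem with little noise behaves like one with none.

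\citet{du2026} named this contrast the \emph{variance dichotomy} and explained it through lower bounds. Suppose that the optimality gap lies between multiples of the $\beta$-th and $\alpha$-th powers of the distance to the optimal solution, and let $D=d(1/\alpha-1/\beta)$. Their main result is that the worst-case error of every algorithm is at least a constant times
\[
\max\bigl\{(\sigma^2/n)^{\frac{1}{D+2}},\,n^{-\frac1D}\bigr\}\ \text{ if }\alpha<\beta,
\qquad
\max\bigl\{(\sigma^2/n)^{\frac12},\,e^{-bn}\bigr\}\ \text{ if }\alpha=\beta,
\]
for some $b>0$. Their proof has three branches. The variance-dependent term uses a grid and a Kullback--Leibler inequality. The term $n^{-1/D}$ uses another grid and two lemmas on hitting times. The exponential term uses a sum of functions on nested cubes, with one induction to check its shape and another to accumulate expected hitting times.

We prove the same result from two observations. The first is that the number of visits to a region is an integer. Hide a peak of height about $\epsilon$ at a random point of a plateau. Typically the algorithm visits it at most $\lfloor\kappa n\epsilon^D\rfloor$ times, where $\kappa$ is a constant, so the peak can escape detection whenever $\lfloor\kappa n\epsilon^D\rfloor\epsilon^2\lesssim\sigma^2$. Dropping the integer part gives the variance-dependent term, and making it zero gives $n^{-1/D}$. We also place the plateau in a corner of the domain, which removes the case analysis from the verification of the shape constraint.

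The second observation is that an exponentially small bound on an expectation needs only an exponentially unlikely event. Thus we need not show that an algorithm usually makes slow progress, which is the purpose of the hitting-time induction. It is enough to find, for each value of the random inputs, one exponentially short interval of optimal solutions that all produce the same observations. A rounded distance function provides such an interval and satisfies the shape constraint by definition.

\subsection{Literature Review}

The closest work is \citet{du2026}, whose Theorems 1 and 2 we reprove. Their polynomial bounds adapt a construction of \citet{locatelli2018}, and we keep its idea of a narrow peak on a plateau. \citet{bartlett2019} gave an algorithm whose rates nearly match the lower bounds at all noise levels.

Similar rates are known for other function classes. \citet{wang2018} derived local minimax bounds under noise, and \citet{zheng2026} treated Mat\'ern classes using disjoint bumps and Pinsker's inequality. For exact evaluations, Theorem 1 of \citet{fiegel2020} contains lower bounds of the forms $n^{-1/D}$ and $e^{-bn}$ for randomized algorithms. Their class is defined by a hierarchical partition instead of two envelopes, and their proof builds a tree of cells that the algorithm is unlikely to open.

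Our general tools are classical. Changing measure on an event where an alternative is rarely sampled goes back to \citet{lai1985} and \citet{mannor2004}. We do so with the Cauchy--Schwarz argument familiar from Hellinger affinities \citep[Chapter 2]{tsybakov2009}. Fixing the randomness of the algorithm and averaging over instances is the method of \citet{yao1977}. The shrinking interval is the usual adversary for binary search. Relatedly, \citet{teytaud2006} showed that comparison-based optimizers converge at most exponentially fast. Locating a point from approximate distances was studied, under other criteria, by \citet{cabello2024} and \citet{moran2025}. Our contribution is the two families of objective functions and the single criterion that let these tools replace the original argument.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:lem} states a change-of-measure lemma. Sections~\ref{sec:poly} and~\ref{sec:exp} give the polynomial and exponential bounds, which Section~\ref{sec:overall} combines. Section~\ref{sec:con} concludes. The lemmas and propositions are proved in full in the E-Companion.

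\section{Problem Formulation}\label{sec:form}

The goal is to maximize a Borel function $y$ over $\Xcal=[0,1]^d$. Simulating the solution $\x_t$ at step $t$ returns
\[
Y_t=y(\x_t)+\xi_t,
\]
where $\xi_1,\dots,\xi_n$ are independent $N(0,\sigma^2)$ variables and $\sigma^2\ge0$. This noise is $\sigma$-subgaussian, so our lower bounds also hold for the larger class of subgaussian problems in \citet{du2026}.

\subsection{Shape Constraint}

Write $\|\cdot\|$ for the maximum norm. Fix $0<\alpha\le\beta$ and $0<\Mt<M$, and recall that $D=d(1/\alpha-1/\beta)$. Let $\Scal$ be the set of objective functions with the following property.

\begin{assumption}\label{ass:shape}
There is a point $\x^*\in\Xcal$ such that
\[
\Mt\|\x-\x^*\|^\beta\le y(\x^*)-y(\x)\le M\|\x-\x^*\|^\alpha\qquad\text{for all }\x\in\Xcal.
\]
\end{assumption}

The lower envelope makes $\x^*$ the unique optimal solution. As in \citet{du2026}, the function may jump away from $\x^*$. Their constructions need $M/\Mt\ge2^{4\beta+1}$ for the polynomial terms and a ratio above $80^\alpha$ for the exponential term. We need only $M/\Mt>1$.

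\subsection{CSO Algorithms}

\begin{assumption}\label{ass:alg}
The algorithm has a random seed $U$ that is independent of the noise. For $t=1,\dots,n+1$, it chooses $\x_t\in\Xcal$ as a measurable function of $(U,Y_1,\dots,Y_{t-1})$. It simulates $\x_1,\dots,\x_n$ and recommends $\xh=\x_{n+1}$.
\end{assumption}

Every algorithm admitted by \citet{du2026} has this form: collect its auxiliary random vectors into $U$, and note that earlier solutions can be recomputed from the seed and the observations. We do not require the recommendation to have been simulated. We call $(U,Y_1,\dots,Y_n)$ the \emph{record} of a run. It determines $\x_1,\dots,\x_{n+1}$.

\subsection{Minimax Lower Bound}

Let $\Pb_y$ and $\Eb_y$ refer to the law of the record when the objective function is $y$. We bound from below the minimax error
\[
R(n,\sigma^2)=\inf_{\texttt{alg}}\ \sup_{y\in\Scal}\ \Eb_y\bigl[y(\x^*)-y(\xh)\bigr],
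\]
where the infimum is over the algorithms of Assumption~\ref{ass:alg}. From now on, one such algorithm is fixed arbitrarily.

\section{A Preliminary Lemma}\label{sec:lem}

If two objective functions nearly agree at the simulated solutions, then a run that is likely under one cannot be very unlikely under the other. The lemma below makes this precise and is proved in Section~\ref{ec:lem}.

\begin{lemma}\label{lem:change}
Let $y$ and $z$ be real Borel functions on $\Xcal$. Let $A$ be a measurable set of records on which $\sum_{t=1}^n\bigl(y(\x_t)-z(\x_t)\bigr)^2\le\sigma^2$. Then $\Pb_y(A)\ge\Pb_z(A)^2/e$.
\end{lemma}

The hypothesis is imposed only on $A$, whereas a Kullback--Leibler bound averages over all runs. This is why the lemma remains useful when $\sigma^2$ is tiny or zero.

\section{Polynomial Lower Bounds}\label{sec:poly}

This section treats the variance-dependent term for $\alpha\le\beta$ together with the variance-independent term for $\alpha<\beta$.

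\subsection{Objective Functions}

Let $\lambda=(\Mt/M)^{1/\alpha}<1$. Given $\epsilon\in(0,1]$, put $r=(1-\lambda)\epsilon^{1/\beta}$. For $\bc\in[0,r]^d$, define
\begin{equation}\label{eq:peak}
\yB(\x)=-\Mt\bigl(\max\{\|\x\|,r\}\bigr)^\beta,
\qquad
y_{\bc}(\x)=\max\bigl\{\yB(\x),\,-M\|\x-\bc\|^\alpha\bigr\}.
\end{equation}
The benchmark $\yB$ is flat on the corner cube $[0,r]^d$, and $y_{\bc}$ has a peak at $\bc$. The next lemma, proved in Section~\ref{ec:peak}, says that the peak is admissible, low and narrow.

\begin{lemma}\label{lem:peak}
The function $y_{\bc}$ belongs to $\Scal$, with $\x^*=\bc$. For all $\x\in\Xcal$,
\[
0\le y_{\bc}(\x)-\yB(\x)\le\Mt\epsilon\cdot\ind\bigl\{\|\x-\bc\|\le\lambda\epsilon^{1/\alpha}\bigr\}.
\]
\end{lemma}

\subsection{One Lower Bound for All Noise Levels}

Run the algorithm on the benchmark, and afterwards draw $\bc$ uniformly from $[0,r]^d$. The peak covers a fraction $O(\epsilon^D)$ of this cube. So, with probability at least $1/2$, it contains $O(n\epsilon^D)$ simulated solutions and its center is far from the recommendation. Lemma~\ref{lem:change} carries this event over to $y_{\bc}$. The outcome is the following proposition, proved in Section~\ref{ec:poly}.

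\begin{proposition}\label{prop:poly}
Let $\kappa=4\bigl(\frac{2\lambda}{1-\lambda}\bigr)^d$ and $b_0=\frac{\Mt}{4e}\bigl(\frac{1-\lambda}{8}\bigr)^\beta$. If $\epsilon\in(0,1]$ satisfies
\begin{equation}\label{eq:criterion}
\bigl\lfloor\kappa n\epsilon^D\bigr\rfloor\,\Mt^2\epsilon^2\le\sigma^2,
\end{equation}
then $R(n,\sigma^2)\ge b_0\epsilon$.
\end{proposition}

\section{Exponential Lower Bound When $\alpha=\beta$}\label{sec:exp}

When $\alpha=\beta$, we have $D=0$, and decreasing $\epsilon$ no longer changes the integer part in \eqref{eq:criterion}. We therefore use a second family of functions.

\subsection{Objective Functions}

Choose a positive integer $K$ with $2^{\alpha/K}\le M/\Mt$, and let $\gamma=1/(4K+4)$. For $s>0$, let $\phi(s)$ be $s$ rounded up to an integer power of $2^{1/K}$, and let $\phi(0)=0$. With $\be=(1,0,\dots,0)$, define
\begin{equation}\label{eq:round}
y_u(\x)=-\Mt\,\phi\bigl(\|\x-u\be\|\bigr)^\alpha,\qquad u\in[0,1].
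\end{equation}
Since $s\le\phi(s)\le2^{1/K}s$, the function $y_u$ belongs to $\Scal$, with $\x^*=u\be$. Because of the rounding, any single evaluation leaves a fixed fraction of the candidates for $u$ indistinguishable. Section~\ref{ec:round} proves this in the following form.

\begin{lemma}\label{lem:round}
Let $\x\in\Xcal$. Every interval $I\subseteq[0,1]$ of length $\ell>0$ contains an interval of length at least $\gamma\ell$ on which $u\mapsto y_u(\x)$ is constant and $\|\x-u\be\|\ge\ell/4$.
\end{lemma}

\subsection{Variance-Independent Lower Bound}

Fix the seed and the noise, and apply Lemma~\ref{lem:round} to $\x_1,\dots,\x_{n+1}$ in turn. An interval of length at least $\gamma^{n+1}$ survives, on which the recommendation is at least $\gamma^{n+1}$ away from the optimal solution. Integrating over $u$ gives the next bound, as shown in Section~\ref{ec:exp}.

\begin{proposition}\label{prop:exp}
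If $\alpha=\beta$, then $R(n,\sigma^2)\ge\Mt\gamma^{(1+\alpha)(n+1)}$ for all $n\ge1$ and $\sigma^2\ge0$.
\end{proposition}

\section{Overall Lower Bounds and the Variance Dichotomy}\label{sec:overall}

We now deduce Theorems 1 and 2 of \citet{du2026}. The constants $b_1,b_2,b_3$ below depend only on $d,\alpha,\beta,M$ and $\Mt$.

\subsection{The Case $\alpha<\beta$}

\begin{theorem}\label{th:uneq}
If $\alpha<\beta$, there is $b_1>0$ such that, for all $\sigma^2\ge0$ and $n\ge\max\{\sigma^2,1\}$,
\[
R(n,\sigma^2)\ge b_1\max\Bigl\{(\sigma^2/n)^{\frac1{D+2}},\ n^{-\frac1D}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Fix $a\in(0,1]$ with $\kappa\Mt^2a^{D+2}\le1$ and $\kappa a^D<1$. If $\sigma^2>0$, then $\epsilon=a(\sigma^2/n)^{1/(D+2)}$ satisfies \eqref{eq:criterion}, because $\kappa n\Mt^2\epsilon^{D+2}\le\sigma^2$. For every $\sigma^2\ge0$, the value $\epsilon=an^{-1/D}$ satisfies \eqref{eq:criterion}, because the integer part is zero. Both values lie in $(0,1]$, so Proposition~\ref{prop:poly} gives the result with $b_1=ab_0$.
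\end{proof}

The switch between the two regimes is thus the point at which the algorithm can afford to visit a typical peak once. Before that point, the accuracy of an observation on the peak is irrelevant.

\subsection{The Case $\alpha=\beta$}

\begin{theorem}\label{th:eq}
If $\alpha=\beta$, there are $b_2,b_3>0$ such that, for all $\sigma^2\ge0$ and $n\ge\max\{\sigma^2,1\}$,
\[
R(n,\sigma^2)\ge b_2\max\Bigl\{(\sigma^2/n)^{\frac12},\ \exp(-b_3n)\Bigr\}.
\]
\end{theorem}

\begin{proof}
Fix $a\in(0,1]$ with $\kappa\Mt^2a^2\le1$. If $\sigma^2>0$, Proposition~\ref{prop:poly} applies with $\epsilon=a(\sigma^2/n)^{1/2}$. Together with Proposition~\ref{prop:exp}, this gives the result with $b_2=\min\{ab_0,\Mt\gamma^{1+\alpha}\}$ and $b_3=(1+\alpha)\log(1/\gamma)$.
\end{proof}

The condition $M>\Mt$ cannot be dropped here. If $M=\Mt$, $d=1$ and $\sigma^2=0$, then $y(0)-y(1)=M\bigl((1-x^*)^\alpha-(x^*)^\alpha\bigr)$, so two observations determine $x^*$.

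\subsection{Dependence on the Dimension}

Both theorems are now established. Outside their theorem statements, \citet{du2026} make two remarks about the case $\alpha=\beta$ under their conditions on $M/\Mt$. The variance-dependent constant grows like $2^{d/2}$, and the coefficient of $n$ in the exponential decays like $3^{-d}$. Both remarks can also be recovered.

The first follows from Proposition~\ref{prop:poly}. If $M/\Mt\ge2^{4\beta+1}$, then $\lambda\le1/16$ and $\kappa\le4(2/15)^d$. Taking $\epsilon=\sigma/(\Mt\sqrt{\kappa n})$, once this is at most one, gives a constant of order at least $(15/2)^{d/2}$. For the second, we return to their nested cubes and again settle for an exponentially unlikely event. This also shows that the jumps in \eqref{eq:round} are unnecessary in their range of $M/\Mt$. The functions in \eqref{eq:peak} are already continuous.

\begin{proposition}\label{prop:dim}
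Let $\alpha=\beta$, $M\ge80^\alpha\Mt$ and $\Delta=\lfloor3^d/2\rfloor$. Every algorithm has expected error at least $\Mt(2\cdot5^\alpha)^{-\lceil(n+1)/\Delta\rceil}$ on some continuous $y\in\Scal$.
\end{proposition}

This supplement is proved in Section~\ref{ec:dim}. Theorems~\ref{th:uneq} and~\ref{th:eq} do not use it.

\section{Conclusion}\label{sec:con}

The lower bounds behind the variance dichotomy follow from two explicit families of functions. A randomly placed peak gives every polynomial term through the single condition \eqref{eq:criterion}, and a rounded distance gives the exponential term. The only probabilistic tools are the Markov and Cauchy--Schwarz inequalities and an exchange of the order of integration. The argument also shows that the bounds hold as soon as $M$ exceeds $\Mt$.

\newpage
\appendix
{\noindent\Large\textbf{E-Companion to ``Proving the Variance Dichotomy in Continuous Simulation Optimization: A Partition-Free Approach''}\par}

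\section{Proofs in Section~\ref{sec:lem}}

\subsection{Proof of Lemma~\ref{lem:change}}\label{ec:lem}

Suppose $\sigma^2=0$. If the run on $z$ has its record in $A$, then $y=z$ at all its simulated solutions, so the run on $y$ with the same seed has the same record. Hence $\Pb_y(A)\ge\Pb_z(A)$.

Suppose $\sigma^2>0$, and let $g$ be the $N(0,\sigma^2)$ density. Under $\Pb_y$, the record has density $p_y=\prod_{t=1}^n g(Y_t-y(\x_t))$ with respect to the product of the law of $U$ and Lebesgue measure. Let $y'=2z-y$. The identity $(v-\delta)^2+(v+\delta)^2=2v^2+2\delta^2$ gives
\[
p_y\,p_{y'}=p_z^2\exp\Bigl(-\frac1{\sigma^2}\sum_{t=1}^n\bigl(y(\x_t)-z(\x_t)\bigr)^2\Bigr)\ge\frac{p_z^2}{e}\qquad\text{on }A.
\]
By the Cauchy--Schwarz inequality, $\Pb_z(A)^2\le e\bigl(\int_A\sqrt{p_yp_{y'}}\bigr)^2\le e\,\Pb_y(A)\Pb_{y'}(A)\le e\,\Pb_y(A)$. \qed

\section{Proofs in Section~\ref{sec:poly}}

\subsection{Proof of Lemma~\ref{lem:peak}}\label{ec:peak}

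Let $s=\max\{\|\x\|,r\}\le1$. Both $\x$ and $\bc$ lie in $[0,s]^d$, so $\|\x-\bc\|\le s$. We have
\[
y_{\bc}(\bc)-y_{\bc}(\x)=\min\bigl\{\Mt s^\beta,\ M\|\x-\bc\|^\alpha\bigr\}.
\]
The second entry is the upper envelope, and both entries are at least $\Mt\|\x-\bc\|^\beta$. Thus $y_{\bc}\in\Scal$.

By definition $y_{\bc}\ge\yB$. If $y_{\bc}(\x)>\yB(\x)$, then $\|\x-\bc\|<\lambda s^{\beta/\alpha}\le\lambda s$. Hence $s\le r+\|\x-\bc\|\le r+\lambda s$, that is, $s\le\epsilon^{1/\beta}$. It follows that $\|\x-\bc\|\le\lambda\epsilon^{1/\alpha}$ and $y_{\bc}(\x)-\yB(\x)\le\Mt s^\beta\le\Mt\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}\label{ec:poly}

Let $N_{\bc}$ be the number of $t\le n$ with $\|\x_t-\bc\|\le\lambda\epsilon^{1/\alpha}$, and consider the set of records
\[
A_{\bc}=\bigl\{N_{\bc}\le\kappa n\epsilon^D\ \text{ and }\ \|\xh-\bc\|>r/8\bigr\}.
\]
Fix any record, and draw $\bc$ uniformly from $[0,r]^d$. A given ball of radius $\rho$ contains $\bc$ with probability at most $(2\rho/r)^d$. So the mean of $N_{\bc}$ is at most $n(2\lambda\epsilon^{1/\alpha}/r)^d=\kappa n\epsilon^D/4$, and by Markov's inequality the first condition in $A_{\bc}$ fails with probability at most $1/4$. The second fails with probability at most $4^{-d}\le1/4$. Averaging over records under $\Pb_{\yB}$, we find a point $\bc$ with $\Pb_{\yB}(A_{\bc})\ge1/2$.

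Since $N_{\bc}$ is an integer, Lemma~\ref{lem:peak} and \eqref{eq:criterion} show that, on $A_{\bc}$,
\[
\sum_{t=1}^n\bigl(y_{\bc}(\x_t)-\yB(\x_t)\bigr)^2\le N_{\bc}\Mt^2\epsilon^2\le\lfloor\kappa n\epsilon^D\rfloor\Mt^2\epsilon^2\le\sigma^2.
\]
Lemma~\ref{lem:change} gives $\Pb_{y_{\bc}}(A_{\bc})\ge1/(4e)$. On $A_{\bc}$, the lower envelope makes the error at least $\Mt(r/8)^\beta$. The expected error on $y_{\bc}$ is therefore at least $\Mt(r/8)^\beta/(4e)=b_0\epsilon$. \qed

\section{Proofs in Section~\ref{sec:exp}}

\subsection{Proof of Lemma~\ref{lem:round}}\label{ec:round}

Let $x_1$ be the first coordinate of $\x$. One of the two outer quarters of $I$, call it $J$, is at distance at least $\ell/4$ from $x_1$. On $J$, the function
\[
h(u)=\|\x-u\be\|=\max\{|x_1-u|,x_2,\dots,x_d\}
\]
is monotone, is at least $\ell/4$, and varies by at most $\ell/4$. Its values thus lie in $[s,2s]$ for some $s>0$. Since $\phi(2s)=2\phi(s)$, the monotone function $\phi\circ h$ takes at most $K+1$ values on $J$, each on an interval. The longest of these intervals has length at least $\ell/(4K+4)=\gamma\ell$. \qed

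\subsection{Proof of Proposition~\ref{prop:exp}}\label{ec:exp}

Fix $\omega=(U,\xi_1,\dots,\xi_n)$, so that the run on $y_u$ depends only on $u$. The point $\x_1$ is the same for all $u\in I_0=[0,1]$. Suppose that $\x_t$ is the same for all $u$ in an interval $I_{t-1}$ of length at least $\gamma^{t-1}$. Lemma~\ref{lem:round} gives an interval $I_t\subseteq I_{t-1}$ of length at least $\gamma^t$ on which $y_u(\x_t)$ is constant and $\|\x_t-u\be\|\ge\gamma^{t-1}/4\ge\gamma^t$. If $t\le n$, then $Y_1,\dots,Y_t$ are constant on $I_t$, and hence so is $\x_{t+1}$. The construction thus continues up to $t=n+1$.

For $u\in I_{n+1}$ we have $\|\xh-u\be\|\ge\gamma^{n+1}$. By the lower envelope,
\[
\int_0^1\bigl[y_u(u\be)-y_u(\xh)\bigr]\,du\ \ge\ \gamma^{n+1}\cdot\Mt\gamma^{\alpha(n+1)}.
\]
This holds for every $\omega$, and the integrand is nonnegative and jointly measurable in $(u,\omega)$. Take the expectation over $\omega$ and exchange the integrals. Some $y_u$ then has expected error at least $\Mt\gamma^{(1+\alpha)(n+1)}$. \qed

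\section{Proof of the Supplement in Section~\ref{sec:overall}}

\subsection{Proof of Proposition~\ref{prop:dim}}\label{ec:dim}

We use the cubes of \citet{du2026}. Cut a cube into $5^d$ equal subcubes, and call the interiors of the $3^d$ central ones its children. For each open cube $\Zcal$ obtained in this way, fix a continuous $w_{\Zcal}:\Xcal\to[0,1]$ that equals $1$ on the children of $\Zcal$ and $0$ outside $\Zcal$. Let $\Zcal_0=\Xcal$, and let $\Zcal_{j+1}$ be a uniformly random child of $\Zcal_j$. These cubes intersect in a single point $\bc$. Define
\[
y^{(j)}=4^\alpha\Mt(1-5^{-\alpha})\sum_{i=1}^{j}5^{-\alpha i}w_{\Zcal_i},\qquad y=\lim_{j\to\infty}y^{(j)}.
\]
The limit is uniform, so $y$ is continuous.

Let $\x\in\Zcal_j\setminus\Zcal_{j+1}$. Then $w_{\Zcal_i}(\x)$ is $1$ for $i<j$ and $0$ for $i>j$, while $w_{\Zcal_i}(\bc)=1$ for all $i$. Also, $\bc$ is at distance at least $\sum_{m>i}5^{-m}=5^{-i}/4$ from every face of $\Zcal_i$. Hence
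\begin{equation}\label{eq:shell}
\Mt\bigl(\tfrac45\cdot5^{-j}\bigr)^\alpha\le y(\bc)-y(\x)\le\Mt\bigl(4\cdot5^{-j}\bigr)^\alpha,
\qquad
\tfrac1{20}\cdot5^{-j}\le\|\x-\bc\|\le\tfrac34\cdot5^{-j}.
\end{equation}
Since $M\ge80^\alpha\Mt$, it follows that $y\in\Scal$.

Fix the seed and the noise, and set $\x_t=\xh$ for $t>n$. Let $G_j$ be the event that the first $j\Delta$ points of the run on $y^{(j)}$ avoid $\Zcal_j$. It is determined by $\Zcal_1,\dots,\Zcal_j$, and $G_0$ always holds. Condition on cubes $\Zcal_1,\dots,\Zcal_j$ for which $G_j$ holds. The next $\Delta$ points of that run meet at most half of the children of $\Zcal_j$. So, with probability at least $1/2$, its first $(j+1)\Delta$ points all avoid $\Zcal_{j+1}$. In that case the run on $y^{(j+1)}$ begins with the same points, because $y^{(j+1)}=y^{(j)}$ outside $\Zcal_{j+1}$, and $G_{j+1}$ holds. Thus $G_k$ has probability at least $2^{-k}$.

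Take $k=\lceil(n+1)/\Delta\rceil$. Since $y=y^{(k)}$ outside $\Zcal_k$, on $G_k$ the run on $y$ recommends a point outside $\Zcal_k$. By \eqref{eq:shell}, its error is at least $\Mt5^{-\alpha k}$. Averaging over the cubes, the seed and the noise shows that some $y$ has expected error at least $\Mt(2\cdot5^\alpha)^{-k}$. \qed

\end{document}
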